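# The Softmax Bottleneck for Sparse Targets: A Sharp Width Threshold at Polylogarithmic Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the width that a softmax layer with short numbers needs in order to fit every next-token distribution supported on $S$ out of $V$ tokens. Width $2S$ suffices over the reals, but the classical construction has a margin exponentially small in $S$. Known constructions with few bits have width of order $S\log(V/S)$ or $S^2$. We show that near-optimal width and low precision are compatible: width $(2+\varepsilon)S+1$ suffices with $O((\log V/\varepsilon)^3)$ bits per number, for every $S$. We also show that the loss jumps at this threshold. At width $(2-\varepsilon)S$ and any precision, some sparse target has excess cross-entropy at least $\log(V/S)-12/\varepsilon$. The construction realizes all sign patterns with $k$ sign changes in dimension $(1+\varepsilon)k+1$, with inverse quasi-polynomial margin. It therefore also applies to top-$S$ retrieval and to stable recovery of nonnegative sparse vectors.

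## 1 Introduction

A language model predicts the next token by mapping its context to an embedding $h\in\mathbb R^d$ and applying a linear layer $W\in\mathbb R^{V\times d}$ with rows $w_z$:
$$
Q_h(z)=\frac{\exp\langle w_z,h\rangle}{\sum_{z'}\exp\langle w_{z'},h\rangle}.
$$
The width $d$ is much smaller than the vocabulary size $V$, so most distributions are out of reach. This is the *softmax bottleneck* [23]. If the next token has law $P$, the cross-entropy exceeds the entropy by $\mathrm{KL}(P\|Q_h)$.

Sparsity offers a way around the bottleneck. If at most $S$ tokens can follow a context, then placing the tokens on the moment curve makes width $2S$ sufficient, whatever $V$ is. The same geometry has been used for attention [17], multi-label classification [13] and retrieval [21]. However, it asks the layer to resolve score differences that are exponentially small in $S$ relative to the scores. The known remedies increase the width:

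| Construction | Width | Bits per number |
|---|---|---|
| Moment curve [11, 13, 17] | $2S$ | $O(S\log V)$ |
| Random embeddings [3, 17] | $O(S\log(eV/S))$ | $O(\log V)$ |
| Quadratic lifts [3] | $O(S^2)$ | $O(\log V)$ |
| **This paper** | $(2+\varepsilon)S+1$ | $O((\log V/\varepsilon)^3)$ |

At $S=\sqrt V$, for example, each earlier row has either superlinear width or polynomially many bits. This leaves a question open: *Is the threshold $2S$ an artifact of exact arithmetic, and how much is lost below it?*

**Model.** One layer $W$ must serve all $S$-sparse targets, and the embedding $h$ may be chosen freely for each target. This isolates the output layer from the network that computes $h$. We limit the precision of both $W$ and $h$.

### 1.1 Contributions and Organization

**From signs to distributions.** Sec. 3 reduces fitting sparse targets to realizing, with a margin, all sign patterns that have few sign changes.

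**Below the threshold.** Sec. 4 shows that the worst-case loss does not degrade gradually. For fixed $S$, it is zero at width $2S$ and $\log V-O(1)$ at width $2S-1$.

**Above the threshold.** Sec. 5 gives the main result, a layer of width $(2+\varepsilon)S+1$ whose precision is polylogarithmic in $V$, uniformly in $S$. To our knowledge, this was not known at width $CS$ for any constant $C$.

Secs. 6 and 7 discuss related work and what remains open. The appendix contains the complete proofs.

## 2 Setup

The vocabulary is $\{0,\dots,V-1\}$ with $V\ge2$. For $1\le S\le V$, let $\mathcal P_S$ be the set of distributions on it with support of size at most $S$. Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $C$ denotes an absolute constant.

**Precision.** We use fixed-point numbers with $b$ bits on each side of the point,
$$
\mathbb F_b=\{a2^{-b}:a\in\mathbb Z,\ |a|<2^{2b}\},\qquad \mathbb F_\infty=\mathbb R .
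$$

**Excess loss.** The optimal worst-case excess cross-entropy is
$$
\mathcal E_b(V,S,d)=\inf_{W\in\mathbb F_b^{V\times d}}\ \sup_{P\in\mathcal P_S}\ \inf_{h\in\mathbb F_b^d}\ \mathrm{KL}(P\|Q_h).
$$
It is nonincreasing in $d$ and in $b$.

**Sign changes.** A *change* of a pattern $\sigma\in\{\pm1\}^V$ is a pair $(z,z+1)$ with $\sigma_z\ne\sigma_{z+1}$. It lies in an interval if both of its tokens do. A pattern with at most $S$ positive entries has at most $2S$ changes.

## 3 When can a softmax layer fit every sparse target?

To fit a sparse target, the logits must reproduce the log-odds on the support and be much smaller off the support. These are the compatibility and separability conditions of [20]. We need both in quantitative form, and one property of $W$ provides them.

**Definition 1.** A matrix $W$ with rows of norm at most $1$ is *$(k,\gamma)$-flexible* if, for every pattern $\sigma$ with at most $k$ changes, some $h$ with $\|h\|\le1$ satisfies
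$$
\sigma_z\langle w_z,h\rangle\ge\gamma\qquad\text{for all }z.
$$

**Proposition 1.** Suppose a $(2S,\gamma)$-flexible $V\times d$ matrix exists, with $\gamma>0$. Let $\zeta\in(0,1]$. Then $\mathcal E_b(V,S,d)\le\zeta$ whenever
$$
2^b\ge \frac{8\sqrt d\,\log(2V/\zeta)}{\gamma\zeta}.
$$

The proof is in App. A.1. Polynomials of degree $2S$ give a flexible matrix with $2S+1$ columns (Lemma 2(a)). The constant column does not affect the softmax, so we recover the classical fact that $\mathcal E_\infty(V,S,2S)=0$.

### 3.1 The role of precision

**Remark 1.** The polynomial construction has exponentially small margin. Let $k=2S<V$, and let a polynomial $f$ of degree at most $k$ alternate in sign on $0,\dots,k$. Its $k$-th difference has magnitude at least $2^k\min_z|f(z)|$. With step $t=\lfloor (V-1)/k\rfloor$, the $k$-th difference is $t^k$ times larger, yet it is at most $2^k\max_z|f(z)|$. Hence $\max|f|/\min|f|\ge t^{2S}$.

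Counting gives a much weaker obstruction, which holds for every layer.

**Proposition 2.** If $b<\infty$ and $\mathcal E_b(V,S,d)\le1$, then $d(2b+1)\ge S(\log_2(V/S)-3)$.

*Proof.* Let $P$ be uniform on an $S$-set $T$. If $\mathrm{KL}(P\|Q)\le1$, then $\prod_{z\in T}Q(z)\ge(eS)^{-S}$. For fixed $Q$, these products sum over $T$ to at most $1/S!\le(e/S)^S$. So each $Q$ serves at most $e^{2S}\le8^S$ sets. There are at most $2^{d(2b+1)}$ embeddings and at least $(V/S)^S$ sets. ∎

At linear width, the required number of bits thus lies between order $\log(V/S)$ and order $S\log V$. Sec. 5 removes the factor $S$, at the cost of two more logarithms.

## 4 Below the threshold

We first show that no amount of precision compensates for a width below $2S$.

**Theorem 1 (Loss below the threshold).** If $1\le d<2S$, then
$$
\mathcal E_\infty(V,S,d)\ \ge\ \log\frac VS-\frac{6S}{S-\lfloor d/2\rfloor}.
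$$

For comparison, split the vocabulary into $d+1$ nearly equal groups and predict only the group. This loses at most $\log\lceil V/(d+1)\rceil$ on every target, sparse or not [16]. For $S\le d\le(2-\varepsilon)S$, Theorem 1 says that sparsity improves on this by only $O(1/\varepsilon)$ nats.

*Proof sketch (App. A.2 for details).* Suppose the loss is below $D$ for all weights on a support $T$. By the minimax theorem, a single embedding gives every token of $T$ probability at least $e^{-D}/S$. So every $S$-set lies in a halfspace that holds at most $Se^D$ tokens. If this is a small fraction of $V$, then in a random sample of tokens many $S$-subsets can be cut off by a hyperplane. The upper bound theorem for polytopes forbids this when $d<2S$.

## 5 Above the threshold

**Theorem 2 (Flexible layers of near-minimal width).** For all $V\ge2$, $k\ge1$ and $\varepsilon\in(0,1]$, there is a $(k,\gamma)$-flexible $V\times d$ matrix with
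$$
d\le(1+\varepsilon)k+1,\qquad \log(1/\gamma)\le C(\log V/\varepsilon)^3 .
$$

For $k<V$, any flexible matrix has $d\ge k+1$, since it realizes all patterns on the first $k+1$ tokens. The width in Theorem 2 is therefore optimal up to the factor $1+\varepsilon$.

Apply Theorem 2 with $k=2S$ and $\varepsilon/2$, followed by Proposition 1. Together with Theorem 1, this answers the question of Sec. 1.

**Corollary 1 (Sharp threshold).** Let $\varepsilon,\zeta\in(0,1]$ and $b\ge C\big((\log V/\varepsilon)^3+\log(1/\zeta)\big)$. Then
$$
\begin{aligned}
d\ge(2+\varepsilon)S+1&\quad\Longrightarrow\quad \mathcal E_b(V,S,d)\le\zeta,\\
d\le(2-\varepsilon)S&\quad\Longrightarrow\quad \mathcal E_b(V,S,d)\ge\log(V/S)-12/\varepsilon .
\end{aligned}
$$

*Proof sketch of Theorem 2 (App. A.3 for details).* Given a pattern, bisect the vocabulary until each piece, called a cell, has at most $p\asymp\log V/\varepsilon$ changes. This produces $O(\varepsilon k)$ cells. On each cell a polynomial of low degree has the right signs, and these polynomials have about $k$ coefficients in total.

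The difficulty is that the cells depend on the pattern, while $W$ cannot. We therefore give every dyadic interval its own polynomial features, and mix all features into $d$ coordinates at random. An embedding can then prescribe almost $d$ linear statistics of the coefficients. The remaining coefficients take uncontrolled values.

We weight the features so that they decay with depth in the dyadic tree and, within a depth, with degree. This makes the uncontrolled features at or below a cell harmless. The features above a cell have larger weights, and there are too many of them to set to zero. Instead we prescribe *sums of coefficients along paths* from the root. If such a sum is small at a deep node, the decay of the weights forces it to be small at every ancestor, on that ancestor's scale. One constraint thus controls a whole path.

Finally, sibling cells at the end of a path share their high-order coefficients. This makes the path constraints useful for fitting signs too, and gives the factor $1+\varepsilon$.

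The rows of $W$ can equally serve as document embeddings or attention keys. Each set of at most $S$ items is then the top-scoring set of some query, with score gap $2\gamma$. The same matrix also gives stable sparse recovery.

**Corollary 2 (Nonnegative sparse recovery).** For $\varepsilon\in(0,1]$, there is a matrix $W$ with at most $(2+\varepsilon)S+1$ columns and rows of norm at most $1$ such that, for all $x,x'\in\mathbb R^V_{\ge0}$ and $|T|\le S$,
$$
\|x-x'\|_1\le e^{C(\log V/\varepsilon)^3}\big(\|W^\top(x-x')\|+2\|x_{T^c}\|_1\big).
$$

*Proof.* Take a $(2S,\gamma)$-flexible $W$ from Theorem 2, and put $u=x-x'$. Let $f=Wh$ realize the pattern that is positive exactly on $\{z\in T:u_z>0\}$. Then $f_zu_z\ge\gamma|u_z|$ unless $z\notin T$ and $u_z>0$. In that case $u_z\le x_z$ and $|f_z|\le1$, so $f_zu_z\ge\gamma|u_z|-2x_z$. Summing gives $\|W^\top u\|\ge\langle f,u\rangle\ge\gamma\|u\|_1-2\|x_{T^c}\|_1$. ∎

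In particular, nonnegative least squares recovers every nonnegative $S$-sparse vector from these measurements, with quasi-polynomial amplification of noise.

## 6 Related work

Yang et al. [23] formulated the softmax bottleneck as a rank constraint. Later work shows that narrow layers can still express the top probability [12] and truncated distributions [6]. Zucchet et al. [24] study the least width that represents uniform distributions on sparse supports. For unrestricted targets, Rauh [16] shows that grouping tokens is optimal when $d+1$ divides $V$, and Ay [2] shows that the worst targets have support at most $d+1$. By Theorem 1, supports of size about $d/2$ are already nearly as bad.

The closest results concern width and margin. Alon, Frankl and Rödl [1] realize $k$ sign changes in dimension $k+1$ using polynomials, and Theorem 2 is a version of their bound with a margin. Sanford, Hsu and Telgarsky [17] give two constructions for sparse attention, one of linear width with infinite precision and one of low precision with an extra logarithmic factor in width. Grivas, Vergari and Lopez [13] use the trigonometric moment curve, and add coordinates because its decision regions become very small. In retrieval, Weller et al. [22] study limits on dimension and Wang et al. [21] note that $2S$ suffices. Bangachev et al. [3] show that the largest possible margin requires width of order $S\log(V/S)$, and also give constructions below that width. Donoho and Tanner [11] connect neighborly polytopes to exact nonnegative recovery.

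Several of our tools are classical. Adaptive dyadic partitions with polynomial pieces go back to Birman and Solomyak [7]. Union bounds over structured families of subspaces are standard in compressed sensing [8]. Lemma 2 is a quantitative variation-diminishing argument [14], and hierarchies of scales are a usual way to build neighborly polytopes [15]. Lemma 1 is the Clarkson–Shor bound [9] with explicit constants. The geometric fact behind Theorem 1, that some set of about $d/2$ points cannot be enclosed without enclosing many others, has counterparts in [4, 5, 19]. The path constraints and shared coefficients in Theorem 2 are, to our knowledge, new.

## 7 Conclusion, limitations and future work

With polylogarithmically many bits, the width needed to fit all $S$-sparse targets is asymptotically $2S$, as it is over the reals. Below that width, sparsity gives little benefit in the worst case.

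These are asymptotic statements about expressivity. They do not show that 16-bit arithmetic suffices at practical sizes, or that training finds such a layer. Three questions remain open.

- **The exponent of the logarithm.** At linear width and $S\le V^{0.99}$, we prove that the number of bits is between order $\log V$ and order $\log^3V$. We do not know whether $O(\log V)$ bits suffice.
- **The critical width.** We do not know whether width exactly $2S$ requires polynomially many bits in $S$.
- **Explicit layers.** Our matrix is random, through Lemma 3. An explicit replacement for that lemma would make the construction deterministic.

## A Proofs

We use two published theorems.

- **Minimax theorem [18].** Let $X$ be compact and convex, and let $Y$ be convex. If $F$ is continuous, convex in $x$ and concave in $y$, then $\min_X\sup_YF=\sup_Y\min_XF$.
- **Upper bound theorem [10], weak form.** A $d$-dimensional polytope with at most $n$ vertices has at most $2\binom n{\lfloor d/2\rfloor}$ facets.

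### A.1 Proof of Proposition 1

Fix $P\in\mathcal P_S$ with support $T$. For each $s\in\{\pm1\}^T$, let $h_s$ realize the pattern that equals $s$ on $T$ and $-1$ elsewhere. Every $h$ in the convex hull of the $h_s$ has $\|h\|\le1$ and $\langle w_z,h\rangle\le-\gamma$ for $z\notin T$.

Let $Y\subset\mathbb R^T$ be the image of this hull under $h\mapsto(Wh)_T$. For $u\in\mathbb R^T$, choosing $s$ to match the signs of $u$ gives $\max_{y\in Y}\langle u,y\rangle\ge\gamma\|u\|_1$. Since $Y$ is compact and convex, it contains $[-\gamma,\gamma]^T$.

Put $\Lambda=\log(2V/\zeta)>1$. The numbers $\log(P(z)+e^{-\Lambda})$ lie in $[-\Lambda,\Lambda]$. After scaling, we obtain $h$ with $\|h\|\le\Lambda/\gamma$ whose logits equal these numbers on $T$ and are at most $-\Lambda$ elsewhere. The softmax normalizer is at most $1+Ve^{-\Lambda}=1+\zeta/2$. Hence $Q_h\ge P/(1+\zeta/2)$ and $\mathrm{KL}(P\|Q_h)\le\zeta/2$.

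Round the entries of $W$ and $h$ toward zero to multiples of $2^{-b}$. The results lie in $\mathbb F_b$. Each logit moves by at most $\sqrt d\,2^{-b}(1+\Lambda/\gamma)\le\zeta/4$, so each log-probability moves by at most $\zeta/2$. ∎

### A.2 Below the threshold

#### A.2.1 Auxiliary Lemma

**Lemma 1.** Let $1\le d<2S<n$. Among any $n$ points of $\mathbb R^d$, repetitions allowed, at most $32^S\binom n{\lfloor d/2\rfloor}$ index sets of size $S$ can be strictly separated from their complements by a hyperplane.

*Proof.* Strict separation survives small perturbations, so assume general position. For a separable set $I$, consider the affine functions that are nonnegative on $I$ and nonpositive on the other points. They form a nonzero pointed polyhedral cone. An extreme ray gives an oriented hyperplane through exactly $d$ points, with at most $S$ points strictly on its positive side. This hyperplane, together with a subset of its $d$ points, determines $I$.

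Let $H$ be the number of such oriented hyperplanes. Keep each point independently with probability $1/2$. Say that a hyperplane survives if its $d$ points are kept and its positive points are dropped. This has probability at least $2^{-d-S}$.

If more than $d$ points are kept, the survivors define distinct facets of their convex hull. Otherwise there are at most two survivors. Thus $H2^{-d-S}\le2\binom n{\lfloor d/2\rfloor}$. The number of separable sets is at most $2^dH$, and $2^{2d+S+1}\le32^S$. ∎

#### A.2.2 Proof of Theorem 1

Fix $W$, and let $D$ be any number larger than its worst-case loss. Put $K=Se^D$ and $r=S-\lfloor d/2\rfloor$. We show that $D\ge\log(V/S)-6S/r$. This is immediate if $K\ge V$, so assume $K<V$.

Let $1\le|T|\le S$. The function $\sum_{z\in T}P(z)\log Q_h(z)$ is linear in $P$ and concave in $h$. Distributions on $T$ have entropy at most $\log S$, so the minimax theorem gives
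$$
\sup_h\min_{z\in T}\log Q_h(z)=\min_{P\text{ on }T}\ \sup_h\sum_{z\in T}P(z)\log Q_h(z)>-\log S-D .
$$
Hence, for some $h$, the set $H_T=\{z:Q_h(z)\ge1/K\}$ contains $T$. It has at most $K$ elements, and it consists of the tokens whose embeddings lie in a halfspace.

Let $M=\lceil64^{S/r}\rceil$ and $n=(M+1)S$. Draw $n$ independent uniform tokens. Fix $S$ indices, and let $T$ be the set of their tokens. With probability at least $(1-K/V)^{MS}$, all other draws avoid $H_T$, and then these indices are strictly separable. Lemma 1 gives
$$
\binom nS(1-K/V)^{MS}\le32^S\binom n{S-r}.
$$
Moreover, $\binom nS/\binom n{S-r}\ge((n-S)/S)^r=M^r\ge64^S$. It follows that
$$
1-K/V\le2^{-1/M}\le1-\frac1{2M}.
$$
So $D\ge\log(V/S)-\log(2M)$. Finally, $\log(2M)\le\log4+(S/r)\log64\le6S/r$. ∎

### A.3 Above the threshold

We write polynomials in the basis $\varphi_i(z)=\binom zi/V^i$. On the vocabulary,
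$$
0\le\varphi_i\le1,\qquad \varphi_{i+1}(z+1)-\varphi_{i+1}(z)=\varphi_i(z)/V .
$$
For a coefficient vector $q=(q_0,q_1,\dots)$, write $q(z)=\sum_iq_i\varphi_i(z)$.

#### A.3.1 Auxiliary Lemmata

**Lemma 2 (Local polynomials).** Fix a pattern $\sigma$.

(a) If an interval $I$ has at most $m$ changes, some $q\in[-1,1]^{m+1}$ satisfies $\sigma_zq(z)\ge(6V)^{-(m+1)}$ on $I$.

(b) Let $I,I'$ be disjoint intervals with $m,m'\le p$ changes. Let $j$ be an integer with $\max\{0,m+m'-p+1\}\le j\le p+1$. Then there are $q,q'\in[-1,1]^{p+1}$ with $q_i=q_i'$ for all $i\ge j$, such that
$$
\sigma_zq(z)\ge(6V)^{-(p+1)}\text{ on }I,\qquad \sigma_zq'(z)\ge(6V)^{-(p+1)}\text{ on }I'.
$$

*Proof.* For a vector $\nu$ supported on an interval, put $M_i(\nu)=\sum_z\nu(z)\varphi_i(z)$. Let $B(\nu)$ be its number of maximal runs of constant sign after deleting zeros, with $B(0)=0$.

*A reduction step.* Shrink the entries of $\nu$ that have the sign of $M_0(\nu)$ until the total is zero. The result $\tilde\nu$ satisfies $\|\nu-\tilde\nu\|_1=|M_0(\nu)|$ and $B(\tilde\nu)\le B(\nu)$.

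Put $\rho(z)=-\sum_{y\le z}\tilde\nu(y)$. Then $\rho$ is supported on the same interval, and $\tilde\nu(z)=\rho(z-1)-\rho(z)$. Differencing a nonzero finitely supported sequence adds at least one run. Summation by parts gives $M_i(\rho)=VM_{i+1}(\tilde\nu)$. Therefore
$$
\begin{aligned}
B(\rho)&\le(B(\nu)-1)_+,\\
\|\nu\|_1&\le|M_0(\nu)|+2\|\rho\|_1,\\
|M_i(\rho)-VM_{i+1}(\nu)|&\le V|M_0(\nu)|.
\end{aligned}\tag{1}
$$

*Part (b).* By the minimax theorem, the best margin equals the minimum of
$$
\beta=\sum_{i<j}\big(|M_i(\nu)|+|M_i(\nu')|\big)+\sum_{j\le i\le p}|M_i(\nu+\nu')|.
$$
The minimum is over $\nu,\nu'$ supported on $I,I'$ that weakly agree in sign with $\sigma$ and satisfy $\|\nu\|_1+\|\nu'\|_1=1$.

Apply the reduction step $j$ times to $\nu$ and $\nu'$ separately, and then add the two results. The sum has at most
$$
(m+1-j)_++(m'+1-j)_+\le p+1-j
$$
runs. Here we use $j\ge m+m'-p+1$ if both terms are positive, and $m,m'\le p$ otherwise. After $p+1-j$ further steps applied to the sum, we reach the zero vector.

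By (1), each step lowers the indices of the moments in $\beta$ by one and multiplies their common bound by at most $3V$. So the mass removed by shrinking in step $s=0,\dots,p$ is at most $2(3V)^s\beta$. Iterating the second line of (1) gives
$$
1\le\sum_{s=0}^p2^s\cdot2(3V)^s\beta\le(6V)^{p+1}\beta .
$$

*Part (a).* Use the same argument with one interval and $\beta=\sum_{i\le m}|M_i(\nu)|$. Since $B(\nu)\le m+1$, we reach zero after $m+1$ steps. ∎

**Lemma 3 (Random mixing).** Let $\varepsilon\in(0,1]$, $N\ge2$ and $1\le n\le d\le N$, with $d-n+1\ge\varepsilon n/3$. Put $\kappa=N^{15/\varepsilon}$. Given $N$ linear functionals on $\mathbb R^N$, there is $G\in\mathbb R^{N\times d}$ with $\|G\|\le1$ and the following property. For every choice of at most $n$ of the functionals and every $\theta^\star\in[-1,1]^N$, there is $h$ with $\|h\|\le\kappa$ such that the chosen functionals agree on $Gh$ and $\theta^\star$.

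*Proof.* It suffices to treat the at most $N^n$ choices of exactly $n$ functionals. Let $G_0$ be an $N\times d$ standard Gaussian matrix. For a given choice, let the $n'\le n$ columns of $U$ be an orthonormal basis of the span of the functionals. Then $Z=U^\top G_0$ is an $n'\times d$ standard Gaussian matrix.

The distance from a row of $Z$ to the span of the other rows is the norm of a standard Gaussian vector of dimension $d-n'+1\ge\varepsilon n/3$. Put $t=N^{-12/\varepsilon}$. Each coordinate lies in $[-t,t]$ with probability at most $t$, so this distance is at most $t$ with probability at most $N^{-4n}$.

A union bound shows that all these distances exceed $t$, except with probability $nN^{-3n}\le1/4$. By Markov's inequality, $\|G_0\|_F\le2N$ except with probability $1/4$. Fix $G_0$ with both properties.

The columns of the right inverse $Z^\dagger$ have norms equal to the reciprocals of the distances, so $\|Z^\dagger\|\le\sqrt N/t$. Set $G=G_0/(2N)$ and $h=2NZ^\dagger U^\top\theta^\star$. Then $U^\top Gh=U^\top\theta^\star$ and $\|h\|\le2N^2/t\le\kappa$. ∎

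#### A.3.2 The layer

By adding tokens, and extending each pattern by its last sign, we may assume $V=2^L$. We may also assume $k<V$. Set
$$
\eta=\varepsilon/10,\qquad p=\lceil L/\eta\rceil .
$$
If $k<p$, use the rows $(\varphi_0(z),\dots,\varphi_k(z))/\sqrt{k+1}$. Lemma 2(a) gives $\gamma=(6V)^{-(k+1)}/(k+1)$, which proves Theorem 2 in this case. From now on assume $k\ge p$, and put
$$
n=\lfloor(1+\varepsilon/2)k\rfloor,\qquad d=\lfloor(1+\varepsilon)k\rfloor .
$$

**Features.** A *node* is a dyadic interval $v$ of tokens. Its depth $\ell(v)$ ranges from $0$ at the root to $L$ at single tokens. A *feature* is a pair $(v,i)$ with $0\le i\le p$. There are $N=(2V-1)(p+1)\le2V^2$ features. We have $n\le d\le N$ and $d-n+1\ge\varepsilon k/2\ge\varepsilon n/3$, so Lemma 3 applies, with $\kappa=N^{15/\varepsilon}$.

**Weights.** Define
$$
\mathcal J=\big\{\min\{\lfloor(1+\eta)^s\rfloor,\,p+1\}:s=0,1,\dots\big\},\qquad R=\sum_{j\in\mathcal J}j=O(p/\eta).
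$$
For an integer $1\le j\le p+1$, let $j^+$ be the least element of $\mathcal J$ that is at least $j$. Then $j^+\le(1+\eta)j$. Put
$$
\delta=\frac{(6V)^{-1/\eta}}{10(p+1)\kappa},\qquad \lambda(l,i)=\delta^{\,lR+\sum_{j\in\mathcal J,\ j\le i}j}.
$$
The weights $\lambda(l,i)$ are nonincreasing in the lexicographic order on $(l,i)$. They also drop at each $j\in\mathcal J$:
$$
\lambda(l',i)\le\delta^j\lambda(l,j-1)\qquad\text{if }l'>l,\text{ or if }l'=l\text{ and }i\ge j.\tag{2}
$$

**Path sums.** For $\theta\in\mathbb R^N$, define
$$
A_\theta(v,i)=\sum_{u\supseteq v}\lambda(\ell(u),i)\,\theta_{u,i}.
$$
Since $\delta\le1/2$, a geometric sum gives, for nodes $v\subseteq u$,
$$
|A_\theta(v,i)-A_\theta(u,i)|\le2\|\theta\|_\infty\,\lambda(\ell(u)+1,i).\tag{3}
$$

Apply Lemma 3 to the $N$ functionals $\theta\mapsto A_\theta(v,i)$. Let $g_{v,i}\in\mathbb R^d$ be the rows of the resulting matrix $G$. The token embeddings are
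$$
w_z=\sum_{v\ni z}\ \sum_{i=0}^p\lambda(\ell(v),i)\,\varphi_i(z)\,g_{v,i}.
$$
They do not depend on any pattern. They satisfy $\|w_z\|\le2(p+1)$ and
$$
\langle w_z,h\rangle=\sum_{i=0}^pA_{Gh}(\{z\},i)\,\varphi_i(z).\tag{4}
$$

#### A.3.3 Key Lemma

Fix a pattern $\sigma$ with at most $k$ changes, and let $m(v)$ be the number of changes in node $v$. Call $v$ *heavy* if $m(v)>p$. The maximal nodes that are not heavy are the *cells*, and they partition the vocabulary. Two sibling cells are *twins*. Every other cell is *single*.

Each depth $0,\dots,L-1$ contains at most $k/(p+1)$ heavy nodes. The number of cells is one more than the number of heavy nodes, so it is at most $1+\eta k\le2\eta k$. Hence
$$
\sum_{c\text{ cell}}(m(c)+1)\le(1+2\eta)k.\tag{5}
$$

We assign to each cell $c$ an integer $j_c\in\mathcal J$ and a vector $q_c\in[-1,1]^{p+1}$. At the same time we build a set $\Omega$ of features.

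- **A single cell $c$.** Set $j_c=(m(c)+1)^+$. Take $q_c$ from Lemma 2(a), padded with zeros. Put $(c,i)$ in $\Omega$ for $i<j_c$.
- **Twins $c,c'$ with parent $u$.** Write $m=m(c)$ and $m'=m(c')$. Since $u$ is heavy, $m+m'\ge p$. Set
$$
j_c=j_{c'}=j=\big(\max\{m+m'-p+1,\ \lceil\eta(p+1)\rceil\}\big)^+ .
$$
Take $q_c,q_{c'}$ from Lemma 2(b). Put $(c,i)$ and $(c',i)$ in $\Omega$ for $i<j$, and put $(u,i)$ in $\Omega$ for $j\le i\le p$.

A single cell contributes at most $(1+\eta)(m(c)+1)$ features. A pair of twins contributes
$$
p+1+j\le(1+\eta)\big(m+m'+2+\eta(p+1)\big)\le(1+\eta)^2(m+m'+2).
$$
By (5), $|\Omega|\le(1+\eta)^2(1+2\eta)k\le(1+5\eta)k$. Thus $|\Omega|\le n$.

Single cells have $j_c\ge m(c)+1$, and twins have $j_c\ge\eta(p+1)$. In both cases Lemma 2 gives
$$
\sigma_zq_c(z)\ge\mu_c:=(6V)^{-j_c/\eta}\qquad\text{for }z\in c.\tag{6}
$$
Define the amplitude of a cell as $a_c=\lambda(\ell(c),j_c-1)$. Twins have equal amplitudes.

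**Lemma 4.** There is $h$ with $\|h\|\le\kappa$ such that, for every cell $c$, every $z\in c$ and every $0\le i\le p$,
$$
\big|A_{Gh}(\{z\},i)-a_cq_{c,i}\big|\le5\kappa\,\delta^{j_c}a_c .
$$

*Proof.* Define $\theta^\star$ to be zero outside $\Omega$. For $(v,i)\in\Omega$, let
$$
\theta^\star_{v,i}=\frac{a_cq_{c,i}}{\lambda(\ell(v),i)}.
$$
Here $c=v$ if $v$ is a cell. Otherwise $c$ is either child of $v$, and both choices give the same value. In each case $(\ell(v),i)$ is lexicographically at most $(\ell(c),j_c-1)$, so $|\theta^\star_{v,i}|\le1$.

For fixed $i$, the nodes $v$ with $(v,i)\in\Omega$ are pairwise disjoint. So the path sum of $\theta^\star$ at such a node has at most one nonzero term. Lemma 3 now gives $h$ with $\|h\|\le\kappa$ such that $A:=A_{Gh}$ satisfies
$$
A(v,i)=a_cq_{c,i}\quad\text{and}\quad|A(v,i)|\le\lambda(\ell(v),i)\qquad\text{for }(v,i)\in\Omega.\tag{7}
$$
Also $\|Gh\|_\infty\le\kappa$. Fix a cell $c$ of depth $l$, a token $z\in c$ and a degree $i$.

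*Case 1: $i<j_c$.* Then $(c,i)\in\Omega$. By (3) and (7), the error is at most $2\kappa\lambda(l+1,i)$.

*Case 2: $i\ge j_c$ and $c$ is a twin.* Its parent $u$ has $(u,i)\in\Omega$. By (3) and (7), the error is at most $2\kappa\lambda(l,i)$.

*Case 3: $i\ge j_c$ and $c$ is single.* Then $q_{c,i}=0$. If $c$ is the root, a geometric sum gives $|A(\{z\},i)|\le2\kappa\lambda(0,i)$.

Otherwise let $u$ be the parent of $c$. The sibling of $c$ is heavy. A deepest heavy node inside that sibling has twins as its children. Either this node or its children carry a feature of degree $i$ in $\Omega$. So there is a node $v\subset u$ of depth at least $l$ with $(v,i)\in\Omega$. Using (3) twice and then (7),
$$
\begin{aligned}
|A(\{z\},i)|&\le|A(\{z\},i)-A(u,i)|+|A(u,i)-A(v,i)|+|A(v,i)|\\
&\le(4\kappa+1)\,\lambda(l,i).
\end{aligned}
$$

In all three cases, (2) bounds the weight that appears by $\delta^{j_c}a_c$. ∎

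#### A.3.4 Proof of Theorem 2

Take $h$ from Lemma 4, and let $z$ lie in the cell $c$. By (4), the bound $0\le\varphi_i\le1$ and the choice of $\delta$,
$$
\big|\langle w_z,h\rangle-a_cq_c(z)\big|\le5(p+1)\kappa\,\delta^{j_c}a_c\le\tfrac12a_c\mu_c .
$$
Combining this with (6) and $\mu_c\ge\delta^{j_c}$ gives
$$
\sigma_z\langle w_z,h\rangle\ge\tfrac12a_c\mu_c\ge\tfrac12a_c\delta^{j_c}\ge\tfrac12\delta^{(L+1)R}.
$$
Divide $W$ by $2(p+1)$ and $h$ by $\kappa$. The resulting matrix is $(k,\gamma)$-flexible with
$$
\gamma=\frac{\delta^{(L+1)R}}{4(p+1)\kappa}.
$$
Finally, $R=O(L/\varepsilon^2)$ and $\log(1/\delta)=O(L/\varepsilon)$. Hence $\log(1/\gamma)=O(L^3/\varepsilon^3)$. ∎
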